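# Almost Global Stabilization of a Rigid Body Payload with One or More Thrust-Limited Quadrotors: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A rigid payload hangs from $n\ge1$ quadrotors by cables, each modeled as a chain of rigid links. We determine exactly when a hovering equilibrium, with nonzero link tensions and inputs strictly inside their limits, can be stabilized. There are only two obstructions: all cables are attached at the center of mass, or all are attached on a line through the center of mass about which the inertia is axisymmetric. In every other case a smooth time-periodic state feedback respects the rotor limits and makes the equilibrium almost globally asymptotically stable. In particular, one quadrotor with any thrust limit above the total weight stabilizes the position, swing and heading of any payload that has three distinct principal moments and is hooked away from its center of mass. The result includes payloads of Hess type, for which the system is not controllable. We assume an exact model, full state measurement and no disturbances. The almost global statement allows compression in the links and ignores collisions. If the links must stay in tension, the conclusion holds on the set of states from which a taut approach is possible at all. The global feedback is obtained by an existence argument.*

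## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ n_i$ | Number of quadrotors, and of links in the $i$-th cable |
| $x_0,\ R,\ \Omega$ | Position, attitude and body angular velocity of the payload |
| $m_0,\ J,\ \Pi=J\Omega$ | Mass, inertia and body angular momentum of the payload |
| $\rho_i$ | Attachment point of the $i$-th cable, measured from the center of mass |
| $q_{ij},\ l_{ij},\ m_{ij},\ \tau_{ij}$ | Direction, length, mass and signed tension of a link |
| $x_i,\ R_i,\ \Omega_i,\ m_i,\ J_i$ | Position, attitude, angular velocity, mass and inertia of a quadrotor |
| $f_i,\ M_i,\ \bar f_i$ | Thrust, moment and thrust limit of a quadrotor |
| $M_T,\ g$ | Total mass and gravitational acceleration |
| $z\in\mathcal X,\ v\in\mathcal U$ | State and input of the complete system |

## 1 Introduction

A load carried on a cable can swing and spin, and it often has to be delivered with a prescribed heading. A cable transmits no torque about its attachment point. Attitude is therefore usually controlled by adding vehicles.

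Goodarzi and Lee [1] modeled a rigid payload carried by any number of quadrotors on multi-link cables, and designed a controller for its hanging equilibrium. Their result is local, has no input limits, and assumes that the linearized model is controllable. Work on flatness, tracking and agile flight controls the full pose with three or more quadrotors [2–5]. Two vehicles can position the axis of a beam [6]. For a single support, there is a linear controllability criterion for a chain pendulum [7], and the upright spin of a symmetric top can be stabilized by moving its base [8]. These results do not say which payloads can be stabilized when the hypothesis of [1] fails. We show that it always fails for one quadrotor.

The closest theory concerns a spacecraft with two control torques. Crouch [9] found its controllability condition, and time-periodic stabilizers are known under that condition [10, 11]. An axisymmetric spacecraft can still be reoriented if its spin is zero [12]. A suspended payload is different in three ways. Its torque comes from the same force that carries it, that force passes through a passive chain, and the available thrust may barely exceed the weight.

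The contributions of this paper are as follows. (i) We give a necessary and sufficient condition for stabilizability of the undisturbed model of [1], for all numbers of quadrotors and links. (ii) Whenever stabilization is possible at all, we achieve it almost globally, by smooth feedback and within the rotor limits. (iii) The condition is strictly weaker than controllability: payloads that violate Crouch's condition without being symmetric are stabilized through a third-order effect. (iv) We identify exactly when time-invariant feedback suffices. (v) We enforce positive tension and open state constraints on the largest set where this is possible, up to a null set.

Several ideas are borrowed. The recursion along a cable is a linearized form of the flatness construction in [4]. Higher-order expansions of a period map follow the approach of [13, 14]. The energy argument is a variant of that of Jurdjevic and Quinn [15]. The global feedback rests on Rantzer's density functions and their convexity [16, 17], and on writing a feedback as a ratio of occupation measures [18].

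Section 2 gives the model and the obstructions. Section 3 treats the local problem, and Section 4 contains the main result, Proposition 7. Examples follow in Section 5, and the proofs are in the appendices.

## 2 Problem Formulation

The inertial axis $e_3$ points downward, and $\hat xy=x\times y$. All masses and lengths are positive, all inertia matrices are positive definite, and $n_i\ge1$. The state space $\mathcal X$ is the tangent bundle of $\mathbb R^3\times\mathsf{SO}(3)\times(\mathsf S^2)^{\sum n_i}\times\mathsf{SO}(3)^n$.

The $i$-th quadrotor produces the force $u_i=-f_iR_ie_3$ and the moment $M_i$. An input $v=(f_i,M_i)_{i=1}^n$ is *admissible* if it is measurable with values in $\mathcal U=\prod\mathcal U_i$. Each $\mathcal U_i\subset[0,\bar f_i]\times\mathbb R^3$ is compact and convex, and its interior contains $(f,0)$ for $0<f<\bar f_i$. This covers a standard quadrotor whose four rotor thrusts lie in $[0,\bar f_i/4]$.

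### 2.1 Lagrangian

The kinematics are $\dot R=R\hat\Omega$ and $\dot R_i=R_i\hat\Omega_i$. As in [1], the masses along the $i$-th cable sit at the *nodes*

$$x_{ij}=x_0+R\rho_i-\sum_{j'>j}l_{ij'}q_{ij'},\qquad 0\le j\le n_i. \tag{1}$$

Node $0$ is the quadrotor, so $x_{i0}=x_i$ and $m_{i0}=m_i$. The Lagrangian is $\mathcal T+\frac12\sum_i\Omega_i\cdot J_i\Omega_i-V$, where

$$\mathcal T=\tfrac12m_0|\dot x_0|^2+\tfrac12\Omega\cdot J\Omega+\tfrac12\sum_{i,j}m_{ij}|\dot x_{ij}|^2,\qquad V=-ge_3\cdot\Big(m_0x_0+\sum_{i,j}m_{ij}x_{ij}\Big).$$

### 2.2 Equations of Motion

We keep the constraint forces in the equations. Let $N_{ij}=-\tau_{ij}q_{ij}$ be the force of link $j$ on node $j$, and let $F_i$ be the force of the last node on the payload. Put $N_{i0}=u_i$ and $N_{i,n_i+1}=F_i$. Then

$$m_{ij}(\ddot x_{ij}-ge_3)=N_{ij}-N_{i,j+1},\qquad 0\le j\le n_i, \tag{2}$$

$$m_0(\ddot x_0-ge_3)=\sum_iF_i,\qquad \frac{d}{dt}(R\Pi)=\sum_iR\rho_i\times F_i, \tag{3}$$

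$$J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i. \tag{4}$$

Both $\dot z$ and the tensions are smooth functions of $(z,v)$, affine in $v$. For admissible inputs the square root of the kinetic energy grows at most linearly, so solutions exist for all time. The equations are invariant under translations. They are also *reversible*: running a solution and its input backward, with all velocities negated, gives another solution.

### 2.3 Four Classes of Payloads

Let $S=\operatorname{span}\{\rho_1,\dots,\rho_n\}$. If $\dim S=1$, write $\rho_i=r_ia$ with $|a|=1$, and number the cables so that $r_1\ne0$. Choose a right-handed orthonormal body basis $(b_1,b_2,a)$ in which

$$J^{-1}=\begin{bmatrix}\alpha_1&0&\beta_1\\0&\alpha_2&\beta_2\\\beta_1&\beta_2&\alpha_3\end{bmatrix}.$$

The cables exert no torque about $a$. Hence the axial momentum $h=a\cdot\Pi$ satisfies

$$\dot h=a\cdot(\Pi\times\Omega)=(\alpha_2-\alpha_1)\Pi_1\Pi_2+h(\beta_2\Pi_1-\beta_1\Pi_2). \tag{5}$$

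We distinguish four classes.

- **Class I:** $\dim S\ge2$.
- **Class II:** $\dim S=1$ and $\alpha_1\neq\alpha_2$.
- **Class III:** $\dim S=1$, $\alpha_1=\alpha_2$, and $a$ is not a principal axis.
- **Class IV:** $S=\{0\}$, or $\dim S=1$ with $\alpha_1=\alpha_2$ and $a$ a principal axis. In the latter case $J$ is axisymmetric about $a$.

The inequality $\alpha_1\ne\alpha_2$ is Crouch's condition. Class III is the mass geometry of the classical Hess top. In class III we rotate $(b_1,b_2)$ so that $\beta_2=0$, and (5) becomes

$$\dot h=-\kappa\,(\Omega\cdot b_2)\,h,\qquad \kappa=\beta_1/\alpha_1\ne0. \tag{6}$$

**Proposition 1.** *Let $z^*$ be an equilibrium.*

*(i) In class IV, the states from which some input gives $z(t)\to z^*$ form a null set.*

*(ii) In classes II and III, no continuous time-invariant feedback makes $z^*$ locally asymptotically stable.*

*(iii) In class III, if $h(0)\ne0$ then $h$ never vanishes, and $z(t)\to z^*$ implies $\int_0^\infty|\Omega|\,dt=\infty$. Thus the system is not controllable, and such a solution cannot converge exponentially.*

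*(iv) In no class does a smooth periodic feedback make $z^*$ globally asymptotically stable.*

*Proof.* See Appendix A.

## 3 CONTROL SYSTEM DESIGN NEAR A HOVER

### 3.1 Control Problem Formulation

A *hover* is an equilibrium $z^*$ whose input $v^*$ is interior to $\mathcal U$ and whose tensions are all nonzero. Its cables need not be vertical. By the vertical force balance, a hover can exist only if

$$\sum_i\bar f_i>M_Tg. \tag{7}$$

For $n=1$, condition (7) makes every hanging equilibrium a hover, at any position and heading.

We call $z^*$ *almost globally asymptotically stable* if it is uniformly asymptotically stable and, for every initial time, attracts an open set of states whose complement has measure zero.

### 3.2 Linear Control System

Write $R=R^*\exp\hat\eta$ near a hover.

**Proposition 2.** *In class I, the linearization at any hover is controllable. If $\dim S=1$, its controllable subspace is*

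$$\mathcal C=\{a\cdot J\eta=0,\ \ a\cdot J\,\delta\Omega=0\}.$$

*Proof.* See Appendix B.

So linear feedback gives local exponential stability in class I. When $\dim S=1$, the rotation about $a$ is an uncontrollable double integrator, and higher-order terms are needed.

### 3.3 Time-Periodic Control System

We use small swings of the payload that start and end at rest to first order. They change the angle about $a$ at second order in their amplitude. They change $h$ at second order in class II, and $\log|h|$ at third order in class III.

**Proposition 3.** *Let $z^*$ be a hover. In classes I and II, every state close enough to $z^*$ can be steered to $z^*$, and reached from $z^*$, by admissible inputs. If $\dim S=1$ and $\alpha_1=\alpha_2$, the same holds for the nearby states with $h=0$.*

*Proof.* See Appendix C.

**Proposition 4.** *In classes II and III, for every hover $z^*$ and every $T>0$, there is a smooth $T$-periodic feedback $k(t,z)\in\mathcal U$, with $k(t,z^*)=v^*$, that makes $z^*$ locally asymptotically stable.*

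*Proof.* See Appendix D.

## 4 CONTROL SYSTEM DESIGN FOR THE FULL STATE SPACE

We first show that the local controller can be reached from every state, however small the thrust margin is.

**Proposition 5.** *Assume (7). The following hold with admissible inputs.*

*(i) In classes I and II, any state can be steered to any other.*

*(ii) If $\dim S=1$ and $\alpha_1=\alpha_2$, any state with $h=0$ can be steered to any other such state.*

*(iii) In class III, any state can be steered arbitrarily close to any hover.*

*Proof.* See Appendix E.

Next we merge these maneuvers into one smooth feedback. This step does not depend on the mechanics.

Let $\dot\xi=Z(\xi,v)$ be a smooth system on a manifold $Y$, affine in $v\in\mathcal U$. Let $O\subset Y$ be open, and let $\tau_1,\dots,\tau_m$ be smooth functions of $(\xi,v)$, affine in $v$, with $m=0$ allowed. Call a trajectory on a compact interval *feasible* if its input is admissible, it stays in $O$, and every $\tau_j$ is bounded below along it by a positive constant.

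**Proposition 6.** *Let $\Gamma\subset O$ be a compact invariant set that is asymptotically stable under a smooth feedback $k:Y\to\mathcal U$, with $\tau_j(\xi,k(\xi))>0$ on $\Gamma$. Let $\mathcal D$ be the set of points that feasible trajectories can bring into every neighborhood of $\Gamma$.*

*Then $\mathcal D$ is open, and there is a smooth $\bar k:\mathcal D\to\mathcal U$ that equals $k$ near $\Gamma$ and satisfies $\tau_j(\xi,\bar k(\xi))>0$ on $\mathcal D$. For all initial points outside a relatively closed null set, the solution under $\bar k$ stays in $\mathcal D$ and converges to $\Gamma$.*

*Proof.* See Appendix F.

The main result follows.

**Proposition 7.** *Let $z^*$ be a hover of (1)–(4), for any $n\ge1$ and any numbers of links, and let $T>0$.*

*(i) There is a smooth $T$-periodic feedback with values in $\mathcal U$ that makes $z^*$ almost globally asymptotically stable if and only if the payload is not in class IV.*

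*(ii) The feedback can be chosen time-invariant if and only if the payload is in class I. It can then be chosen locally exponentially stabilizing.*

*(iii) Suppose that the payload is not in class IV and that all tensions at $z^*$ are positive. Let $O\ni z^*$ be an open set of allowed states. Let $\mathcal D$ be the set of states that can be brought arbitrarily close to $z^*$ by trajectories that are feasible for $O$ and the link tensions. Then there is a smooth $T$-periodic feedback on $\mathcal D$, with values in $\mathcal U$, that keeps every link in tension and makes $z^*$ asymptotically stable. For every initial time and almost every initial state in $\mathcal D$, the solution stays in $O$ and converges to $z^*$.*

*Proof.* See Appendix G.

By Proposition 1(iv), the word "almost" cannot be removed from part (i).

## 5 EXAMPLES

### 5.1 A Box Carried by One Quadrotor

Take the box of [1], with mass $0.5$ kg and sides $0.6$, $0.8$ and $0.2$ m, and assume uniform density. Then

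$$J=\tfrac1{24}\operatorname{diag}[0.68,\,0.40,\,1.00]\ \mathrm{kg\,m^2}.$$

With the four corner attachments used in [1], the box is in class I.

Now keep one quadrotor of $0.755$ kg and one cable of five $0.01$ kg links, hooked anywhere on the top face. The form $J^{-1}$ is isotropic on exactly two planes, whose normals are $[0,\pm\sqrt{35},-4]$. So the two hooks $\rho_1=[0,\pm\sqrt{35}/40,-0.1]$ m give class III. Every other hook, including the center of the face, gives class II. For all of them, any thrust limit above $1.305\,g\approx12.8$ N suffices for Proposition 7.

If the face is made square and the hook is placed at its center, the box is in class IV. Its spin cannot be removed. By Proposition 5(ii), it can still be moved from any state of rest to any other.

### 5.2 A Rod Carried by Two Quadrotors

Suppose that the cables are attached at the two ends of the axis of a uniform rod. A circular cross section gives class IV. This agrees with the experiment in [1], which does not control the rotation of the rod about its own axis. A rectangular cross section with unequal sides gives class II, and then that rotation can be stabilized as well.

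## 6 Conclusions

For the undisturbed multi-link model with full state feedback, a hover is stabilizable unless the payload's attachments and inertia force a conserved momentum. When it is stabilizable, it is almost globally stabilizable by smooth feedback within the rotor limits. Attachments that span a plane are needed for time-invariant feedback, but stabilization itself needs only one quadrotor. We have not obtained a closed form for the global law, bounds on its transients, or a description of the taut region $\mathcal D$.

## Appendix A: Proof for Proposition 1

(i) If $S=\{0\}$, then $|\Pi|$ is conserved. Otherwise $h$ is conserved, by (5). The conserved quantity vanishes at $z^*$, and its zero set is null.

(ii) Brockett's condition [13, Theorem 11.1] states that, if a continuous time-invariant feedback is asymptotically stabilizing, then in local coordinates the image of $(z,v)\mapsto\dot z$ contains a neighborhood of $0$. Use coordinates that include $\eta$ and $\Pi$. If $\dot\eta=0$, then $\Omega=0$, and so $\dot h=0$ by (5). The condition therefore fails.

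(iii) By (6), $h(t)=h(0)\exp\big(-\kappa\int_0^t\Omega\cdot b_2\big)$. Both claims follow.

(iv) We use the argument of [19]. The rest states with $x_0=x_0^*$ form a closed manifold of positive dimension, onto which $\mathcal X$ retracts. Under global asymptotic stability, compact sets are attracted uniformly. The flow would deform this manifold into a coordinate ball, so its identity map would be null-homotopic. That is impossible. ∎

## Appendix B: Proof for Proposition 2

First regard the forces $u_i$ as inputs. Under the constant forces $u_i^*$ the system is conservative, so its linearization has the form

$$\mathbf M\ddot{\mathbf x}+\mathbf G\mathbf x=\sum_i\mathbf B_i\,\delta u_i,\qquad \mathbf M>0,\quad\mathbf G=\mathbf G^T,\quad \mathbf B_i^T\mathbf x=\delta x_i.$$

Call a mode $\mathbf G\mathbf x=\lambda\mathbf M\mathbf x$ *hidden* if all its $\delta x_i$ vanish. By modal decomposition, the controllable subspace consists of the displacements and velocities that are $\mathbf M$-orthogonal to all hidden modes.

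Consider the free motion in a hidden mode, taken to be constant if $\lambda=0$. It has $\delta x_{i0}=\delta N_{i0}=0$. Suppose that $\delta x_{ij}=\delta N_{ij}=0$. Then (2) gives $\delta N_{i,j+1}=0$. For a link we have $\delta N=-\delta\tau\,q-\tau\,\delta q$, with $\delta q\perp q$ and $\tau\ne0$. So, if $j<n_i$, we get $\delta q_{i,j+1}=0$ and $\delta x_{i,j+1}=0$. By induction,

$$\delta F_i=0,\qquad \delta x_0+\vartheta\times R^*\rho_i=0\quad\text{for all }i,\qquad\text{where }\vartheta=R^*\eta.$$

If $\lambda\neq0$, the first equation of (3) gives $\delta x_0=0$. If $\lambda=0$, we use $\sum F_i^*=-m_0ge_3$. The linearized and the equilibrium moment balances give, respectively,

$$0=\sum_i(\vartheta\times R^*\rho_i)\times F_i^*=m_0g\,\delta x_0\times e_3,\qquad 0=\vartheta\cdot\sum_iR^*\rho_i\times F_i^*=m_0g\,\delta x_0\cdot e_3.$$

So $\delta x_0=0$ in both cases, and $\eta\times\rho_i=0$ for all $i$.

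In class I there is therefore no hidden mode. If $\dim S=1$, the only candidate is the rotation about $a$. It is a hidden mode, since it maps equilibria to equilibria and moves no node. Orthogonality to it reads $a\cdot J\eta=0$.

In the full model, $\delta u_i=-R_i^*(\delta f_i\,e_3+f_i^*\eta_i\times e_3)$ and $J_i\ddot\eta_i=\delta M_i$, with $f_i^*>0$. This places double integrators in front of two components of each $\delta u_i$, and adds a controlled double integrator for each quadrotor's yaw. Neither operation creates an uncontrollable mode. ∎

## Appendix C: Proof for Proposition 3

In class I the claim follows from Proposition 2 and the implicit function theorem. Assume now that $\dim S=1$.

### C.1 Compactly Supported Variations

Consider a motion with constant input and $f_i>0$, along which all tensions are nonzero. Suppose that $x_0$, the nodes, the $R_i$, the axis $\bar a=Ra$ and the momentum $L=R\Pi$ are constant along it. A hover is an example. By (3), $\sum r_iF_i=\sigma\bar a$ for a constant $\sigma$.

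**Lemma 1.** *Let $\delta R=R\hat\eta$, where $\eta$ is smooth with compact support in $(0,t_1)$. Suppose that $\delta L\perp\bar a$, and that*

$$\delta F_1=r_1^{-1}\big(\delta\dot L\times\bar a+\sigma\,\delta\bar a\big) \tag{8}$$

*is the second derivative of a function with compact support in $(0,t_1)$. Then $\eta$ is part of a smooth solution of the linearized equations whose state and input have compact support in $(0,t_1)$.*

*Proof.* Put $\delta F_i=0$ for $i>1$. Formula (8) solves the linearized moment equation

$$\delta\dot L=\sigma\,\delta\bar a\times\bar a+r_1\bar a\times\delta F_1.$$

Let $\delta x_0$ be the compactly supported solution of $m_0\delta\ddot x_0=\delta F_1$. Start from $\delta x_{in_i}=\delta x_0+r_i\delta\bar a$, and define for $j=n_i,\dots,1$

$$\delta N_{ij}=\delta N_{i,j+1}+m_{ij}\delta\ddot x_{ij},\qquad \delta q_{ij}=-\tau_{ij}^{-1}(I-q_{ij}q_{ij}^T)\delta N_{ij},\qquad \delta x_{i,j-1}=\delta x_{ij}-l_{ij}\delta q_{ij}.$$

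The first formula with $j=0$ gives $\delta u_i$. The relations at the end of Appendix B then give $\delta f_i$, $\eta_i\perp e_3$ and $\delta M_i$. Each step preserves compact support. ∎

Choose the unit of time so that $T=1$, and let $\mathcal Y=\{\ddot\chi:\chi\in C_c^\infty(0,1)\}$. For a *profile* $(y_1,y_2)\in\mathcal Y^2$, Lemma 1 applies at a hover with

$$\eta=J^{-1}(y_1b_1+y_2b_2),\qquad \delta\Pi=\dot y_1b_1+\dot y_2b_2. \tag{9}$$

We call the resulting solution the *loop* of that profile. We also need the following fact.

(∗) If $\phi_1,\phi_2\in C_c^\infty(0,1)$ are linearly independent, then so are the functionals $y\mapsto\int\phi_k\dot y$ on $\mathcal Y$.

Indeed, a combination of $\phi_1$ and $\phi_2$ whose functional vanishes has zero third derivative. Having compact support, it is zero.

### C.2 The Period Map

Let $\Sigma$ be the surface of states that agree with $z^*$ except that $R=R^*\exp(\psi\hat a)$ and $\Omega=\nu a$. Put $\zeta=(\psi,\nu)$ and $J_a=a\cdot Ja$. The surface $\Sigma$ is transverse to $\mathcal C$. So we can take coordinates $(w,\zeta)$, centered at $z^*$, in which $\Sigma=\{w=0\}$ and $\{\zeta=0\}$ is tangent to $\mathcal C$. The linearization becomes

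$$\dot w=A_{11}w+A_{12}\zeta+B_1\delta v,\qquad \dot\zeta=A_{22}\zeta,$$

with $(A_{11},B_1)$ controllable. Choose $K$ so that $A_K=A_{11}+B_1K$ is Hurwitz, and write $v=v^*+Kw+v'$. The points of $\Sigma$ with $\nu=0$ remain equilibria for $v'=0$.

Fix finitely many profiles, and let $v'_l$ be the inputs $v'$ of their loops. Choose smooth inputs $\tilde v_k$, compactly supported in $(0,1)$, whose linear responses at time $1$ form a basis of $\mathcal C$. Apply

$$v'=\sum_lp_lv'_l+\sum_ks_k\tilde v_k. \tag{10}$$

By the implicit function theorem, there is a unique small $s=s(z,p)$, smooth in its arguments, for which the solution starting at $z$ lies on $\Sigma$ at time $1$. Denote its final coordinates by $\mathcal G(z,p)=(\psi^+,\nu^+)$. Uniqueness gives $s=0$ when $p=0$ and $z\in\Sigma$ has $\nu=0$. Since loops end at zero, we also have $\partial_ps(z^*,0)=0$.

Let $z=(\psi,\nu)\in\Sigma$, and now write $R(t)=R(0)\exp\hat\eta(t)$. Then $\eta(0)=0$ and $\eta(1)=(\psi^+-\psi)a$. The functions $\eta$, $\dot\eta$ and $\Pi$ are $O(|\nu|+|p|)$, uniformly in small $\psi$. At $\psi=\nu=0$, their first-order terms in $p$ are given by (9), where $(y_1,y_2)$ is the combination of the profiles with coefficients $p_l$.

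The derivative of the exponential map gives

$$\Omega=\dot\eta-\tfrac12\eta\times\dot\eta+\tfrac16\eta\times(\eta\times\dot\eta)+O(|\eta|^3|\dot\eta|). \tag{11}$$

Take the dot product with $Ja$ and integrate. Since $h=J_a\nu$ on $\Sigma$, we obtain

$$J_a(\psi^+-\psi)=\int_0^1\big[h+\tfrac12Ja\cdot(\eta\times\dot\eta)\big]dt+O\big((|\nu|+|p|)^3\big),\qquad J_a(\nu^+-\nu)=\int_0^1\dot h\,dt.$$

By (5), both $\psi^+-\psi-\nu$ and $\nu^+-\nu$ are $O(\nu^2+|p|^2)$, uniformly in $\psi$. They are therefore *quadratic forms in $(\nu,p)$ whose coefficients are smooth in $(\psi,\nu,p)$*. At $\psi=\nu=0$, their second-order terms are

$$Q_\psi=\frac1{J_a}\int_0^1\big[(\alpha_2-\alpha_1)(1-t)\dot y_1+\Theta y_1\big]\dot y_2\,dt,\qquad Q_\nu=\frac{\alpha_2-\alpha_1}{J_a}\int_0^1\dot y_1\dot y_2\,dt. \tag{12}$$

Here $\Theta=Ja\cdot(J^{-1}b_1\times J^{-1}b_2)=|Ja|^2/\det J>0$.

### C.3 Exact Steering

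Fix a nonzero $y\in\mathcal Y$. In class II, the functions $\dot y$ and $(\alpha_2-\alpha_1)(1-t)\dot y+\Theta y$ are linearly independent. Otherwise $y$ would solve a homogeneous first-order linear equation whose leading coefficient has at most one zero. As $y$ vanishes near both endpoints, it would vanish everywhere.

By (∗), there are profiles $(y,0)$, $(0,\tilde y)$ and $(0,\check y)$ for which $(Q_\psi,Q_\nu)=(p_1p_2,\,p_1p_3)$. As $\epsilon\to0$, the map

$$(p_2,p_3)\mapsto\epsilon^{-2}\mathcal G\big(z^*,\epsilon(1,p_2,p_3)\big)$$

tends to the identity in $C^1$ on bounded sets. For small $\epsilon$ it has a regular zero, and the corresponding input is interior to $\mathcal U$. The implicit function theorem then solves $\mathcal G(z,p)=0$ for all $z$ near $z^*$.

If $\alpha_1=\alpha_2$, use two profiles with $Q_\psi=p_1p_2$, and solve $\psi^+=0$ in the same way. When $h=0$ initially, (5) gives $\nu^+=0$.

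Reversibility gives the steering from $z^*$ to the nearby states. ∎

## Appendix D: Proof for Proposition 4

We use two profiles, with the amplitudes

$$p_1=\psi^2,\qquad p_2=-k_1\psi^3-k_2\nu.$$

This defines a map $P_\Sigma(\zeta)=\mathcal G(\zeta,p(\zeta))$ on $\Sigma$. We first find a locally Lipschitz, positive definite function $\mathcal V$ that strictly decreases under $P_\Sigma$ near $0$. The constants $c_1,c_2,c_3$ below are Taylor coefficients of $\mathcal G$, so they do not depend on $k_1$ or $k_2$.

### D.1 Class II

Choose profiles $(y,0)$ and $(0,\tilde y)$ with $Q_\nu=p_1p_2$, and let $\lambda=|\psi|+|\nu|^{1/3}$. Then $p_1=O(\lambda^2)$, while $p_2$ and $\nu$ are $O(\lambda^3)$. The quadratic structure found in C.2 gives

$$\psi^+=\psi+\nu+O(\lambda^4),\qquad \nu^+=\nu+p_1p_2+c_1\psi p_1^2+c_2\nu p_1+O(\lambda^6).$$

With $k_1=1+c_1$ and $k_2=1+c_2$, the second equation becomes

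$$\nu^+=\nu-\psi^5-\psi^2\nu+O(\lambda^6).$$

The vector field $X=(\nu,\,-\psi^5-\psi^2\nu)$ is homogeneous for the dilation $D_\lambda(\psi,\nu)=(\lambda\psi,\lambda^3\nu)$. Along it, $\psi^6/6+\nu^2/2$ has derivative $-\psi^2\nu^2$. Only the zero solution stays in $\{\psi\nu=0\}$, so $X$ is asymptotically stable by LaSalle's principle.

Rosier's theorem [20] states that such a field has a positive definite $C^1$ function $\mathcal V$, homogeneous of any prescribed degree above the largest weight, with $\nabla\mathcal V\cdot X<0$ away from $0$. Take the degree to be $4$. Uniformly on the compact set $|\psi|+|\nu|^{1/3}=1$, we have

$$P_\Sigma(D_\lambda\zeta)=D_\lambda\big(\zeta+\lambda^2X(\zeta)+O(\lambda^3)\big).$$

So $\mathcal V$ changes by $\lambda^6(\nabla\mathcal V\cdot X+o(1))$, which is negative for small $\lambda$.

### D.2 Class III

By (6), $\nu^+=\nu e^\Lambda$, where $\Lambda=-\kappa\int_0^1\Omega\cdot b_2\,dt$ is smooth in $(\psi,\nu,p)$. Since $\eta(1)\cdot b_2=0$, formula (11) shows that $\Lambda=O(\nu^2+|p|^2)$, uniformly in $\psi$. Hence

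$$\Lambda(\psi,\nu,p)=\Lambda(\psi,0,p)+O(\nu^2+|\nu||p|). \tag{13}$$

Let $\nu=0$, so that $h\equiv0$. In this computation, components are taken in the orthonormal basis

$$d_1=\frac{b_1+\kappa a}{\sqrt{1+\kappa^2}},\qquad d_2=b_2,\qquad d_3=d_1\times d_2.$$

The matrix $J^{-1}$ maps $a^\perp$ onto $d_3^\perp$, so $\Omega\cdot d_3=0$. By (11),

$$\dot\eta_3=\tfrac12(\eta_1\dot\eta_2-\eta_2\dot\eta_1)+O(|p|^3),$$

$$\Omega\cdot b_2=\dot\eta_2-\tfrac12(\eta_3\dot\eta_1-\eta_1\dot\eta_3)+\tfrac16(\eta_1\eta_2\dot\eta_1-\eta_1^2\dot\eta_2)+O(|p|^4).$$

Let $\mathcal I=\int_0^1\eta_1^2\dot\eta_2\,dt$. We integrate by parts, using $\eta(0)=0$, $\eta_2(1)=0$ and $\eta(1)=O(|p|^2)$. This gives $\int\eta_1\eta_2\dot\eta_1=-\mathcal I/2$. Up to $O(|p|^4)$, the three terms of $\Omega\cdot b_2$ then contribute $0$, $\int\eta_1\dot\eta_3=\frac34\mathcal I$, and $-\frac14\mathcal I$. So $\Lambda=-\kappa\mathcal I/2+O(|p|^4)$, and (9) yields

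$$\Lambda(\psi,0,p)=-\tfrac12\kappa\alpha_1^3(1+\kappa^2)\int_0^1y_1^2\dot y_2\,dt+O(|\psi||p|^3+|p|^4). \tag{14}$$

For nonzero $y\in\mathcal Y$, the functions $y$ and $y^2$ are linearly independent. By (∗), there is a first profile $(y,\tilde y)$ with $\int y\dot{\tilde y}=0$ for which the leading term of (14) equals $-1$. Choose a second profile $(0,\check y)$ so that $Q_\psi=p_1p_2$.

Take $k_2=0$, and now let $\lambda=|\psi|+|\nu|^{1/5}$. Then

$$\psi^+=\psi+\nu+p_1p_2+c_3\psi p_1^2+O(\lambda^6).$$

With $k_1=1+c_3$ and $e=\nu-\psi^5$, this equation, (13) and (14) give

$$\psi^+=\psi+e+O(\lambda^6),\qquad \nu^+=\nu\big(1-\psi^6+O(\lambda^7)\big).$$

The function $\mathcal V=\psi^6/6-\nu\psi+|\nu|$ is positive definite for $|\psi|<1$. It changes by

$$-e^2+O(|e|\lambda^6)-|\nu|\psi^6+O(\lambda^{12})\ \le\ -\tfrac12e^2-|\nu|\psi^6+C\lambda^{12}.$$

For $\lambda\le1$, we have

$$\tfrac12e^2+|\nu|\psi^6\ \ge\ \tfrac12\lambda e^2+|\nu|\psi^6\ \ge\ c\lambda^{11}$$

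with $c>0$. Indeed, the middle expression is homogeneous of degree $11$ for the weights $(1,5)$, and it vanishes only at the origin. So $\mathcal V$ strictly decreases near $0$.

### D.3 Lyapunov Function for the Complete System

For an initial state $z=(w,\zeta)$, apply $v=v^*+Kw(t)+v'(t,\zeta)$. Here $v'(t,\zeta)$ is the input (10) computed for the point $(0,\zeta)\in\Sigma$ and for $p=p(\zeta)$. Let $\Phi_t(z)$ be the resulting state.

The derivative $D\Phi_t(z^*)$ is block triangular, with diagonal blocks $e^{tA_K}$ and $e^{tA_{22}}$. So $\Phi_t$ has a smooth inverse near $z^*$, uniformly for $t\in[0,1]$. Define

$$k(t,z)=v^*+Kw+v'\big(t,\zeta(\Phi_t^{-1}(z))\big).$$

The last term vanishes near $t=0$ and $t=1$, so $k$ extends to a smooth periodic feedback. Cutting off $k-v^*$ outside a small neighborhood of $z^*$ makes it globally defined, with values in $\mathcal U$.

Near $z^*$, the period map of this feedback is $\Phi_1$. It preserves $\Sigma$ and equals $P_\Sigma$ there. Take a norm in which $e^{A_K}$ is a contraction. Near $z^*$ we then have, for some $\theta<1$,

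$$|w^+|\le\theta|w|,\qquad \zeta^+=P_\Sigma(\zeta)+O(|w|).$$

Since $\mathcal V$ is Lipschitz, $\mathcal V(\zeta)+C|w|$ is a strict Lyapunov function for $\Phi_1$ when $C$ is large. ∎

## Appendix E: Proof for Proposition 5

### E.1 A State of Least Energy

By (7), we can choose $\gamma_i\in(0,\bar f_i)$ with $\sum\gamma_i=M_Tg$. Put

$$t_{ij}=\gamma_i-g\sum_{j'=0}^{j-1}m_{ij'},\qquad 1\le j\le n_i+1.$$

We may assume that $t_{ij}\ne0$ for $j\le n_i$. This is automatic if $n=1$, and it holds for a generic choice if $n\ge2$. Let $v^\circ$ be the constant input $f_i=\gamma_i$, $M_i=0$. With $\bar\rho=\sum_it_{i,n_i+1}\rho_i$, define

$$U=V+\sum_i\gamma_ie_3\cdot x_i=e_3\cdot R\bar\rho-\sum_i\sum_{j=1}^{n_i}t_{ij}l_{ij}\,e_3\cdot q_{ij},\qquad H=\mathcal T+U.$$

The function $H$ is translation invariant, and

$$\dot H=\sum_i(u_i+\gamma_ie_3)\cdot\dot x_i. \tag{15}$$

Call a state *level* if $R_i=I$ and $\Omega_i=0$ for all $i$. Every state can be steered to a level one while keeping $f_i=\gamma_i$. A small moment of constant size, opposite to $J_i\Omega_i$, stops each quadrotor's rotation in finite time. A slow rotation to $R_i=I$ then needs only small moments.

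Fix an initial state $z$ as in one of the three parts of the proposition. Let $\mathcal A$ be the closure of the set of all translates of states reachable from $z$. By continuous dependence, $\mathcal A$ is forward invariant under admissible inputs. On level states, the sublevel sets of $H$ are compact modulo translations. Hence $H$ attains a minimum over the level states of $\mathcal A$, at some $\bar z$. Let $\bar z(t)$, $t\ge0$, be its motion under $v^\circ$.

Let $\phi_i$ be smooth with compact support in $(0,t_1)$. For small $|\epsilon|$, the forces $u_i=-\gamma_ie_3+\epsilon\phi_i$ are produced by admissible inputs. To see this, take $f_i=|u_i|$, let $R_i$ be the shortest rotation from $e_3$ to $-u_i/|u_i|$, and obtain $M_i$ from (4). The state at $t_1$ is level. Therefore *no such perturbation of $\bar z(t)$ lowers $H$ at time $t_1$.*

### E.2 The Minimizer Is a Hover or a Steady Spin

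By (15), the first-order change of $H$ is $\epsilon\int\sum_i\phi_i\cdot\dot x_i\,dt$. It must vanish for all $\phi_i$, so $\dot x_i\equiv0$ along $\bar z(t)$.

Equation (2) now gives $N_{i1}=-t_{i1}e_3\ne0$. So $q_{i1}=\pm e_3$ is constant, and node $1$ is at rest. By induction all nodes are at rest, $N_{ij}=-t_{ij}e_3$, and $\sum F_i=-m_0ge_3$. Thus $\ddot x_0=0$. Since $x_0+R\rho_1$ is constant, $x_0$ is bounded, and hence constant. It follows that every $R\rho_i$ is constant.

In class I this gives $\Omega=0$. If $\dim S=1$, it gives $\Omega=\omega(t)a$. In that case $R\Pi$ has a constant derivative by (3), and it is bounded because $H$ is conserved. So $R\Pi$ is constant. Consequently $\omega$ is constant and $\omega^2\,a\times Ja=0$.

If $\omega\ne0$, then $a$ is a principal axis and $h\ne0$. The first property is excluded in class III. The second is excluded in part (ii), where $\mathcal A\subset\{h=0\}$. So a steady spin can only occur in class II.

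### E.3 A Steady Spin Is Not Minimal

Suppose that $\omega\neq0$, so that $\alpha_1\ne\alpha_2$ and $\beta_1=\beta_2=0$. Fix $t_1<\pi/|\omega|$, and take $\eta=y(t)(b_1\pm b_2)$ with $y\in C_c^\infty(0,t_1)$. Then

$$\delta\Omega=\dot\eta+\omega a\times\eta=(\dot y\mp\omega y)b_1+(\pm\dot y+\omega y)b_2,$$

and $\delta L=R(J\delta\Omega+\eta\times\Pi)$ is orthogonal to $\bar a$. The other hypothesis of Lemma 1 reads $\int\delta F_1\,dt=\int t\,\delta F_1\,dt=0$. These are finitely many linear conditions, so for either sign some $y\ne0$ satisfies them.

Use the resulting $\delta u_i$ as $\phi_i$. The perturbed state at $t_1$ then differs from $\bar z(t_1)$ by $O(\epsilon^2)$.

The state $\bar z(t_1)$ is a critical point of $H-\omega h$, for three reasons:

- The velocities of $x_0$ and of all nodes vanish.
- The function $\frac12\Omega\cdot J\Omega-\omega\,a\cdot J\Omega$ is critical at $\Omega=\omega a$.
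- The function $U$ is critical, because $q_{ij}=\pm e_3$ and the torque $-R\bar\rho\times e_3$ is zero.

So the change of $H$ equals $\omega$ times the change of $h$, up to $O(\epsilon^4)$. By (5), the change of $H$ is

$$\pm\,\epsilon^2\,\omega\,\frac{\alpha_2-\alpha_1}{\alpha_1\alpha_2}\int_0^{t_1}(\dot y^2-\omega^2y^2)\,dt+O(\epsilon^3).$$

The integral is positive by Wirtinger's inequality. One of the two signs therefore lowers $H$, which is a contradiction. Thus $\bar z$ is a hover with input $v^\circ$.

### E.4 Steering to the Target

By Proposition 3, all level rest states near $\bar z$ belong to $\mathcal A$. So the configuration of $\bar z$ is a local minimum of $U$. A height function on a sphere has only one local minimum, and $R\mapsto R\bar\rho$ is an open map onto its image. Hence

$$q_{ij}=\operatorname{sign}(t_{ij})e_3,\qquad R\bar\rho=-|\bar\rho|e_3.$$

Let $\mathcal M$ be the set of level rest states with these properties. It is connected, translation invariant and independent of $z$, and it consists of hovers. By Proposition 3, the classes of mutually reachable states are open in $\mathcal M$. So any two of its points can be joined.

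By the definition of $\mathcal A$, states reachable from $z$ come arbitrarily close to translates of $\bar z$. In parts (i) and (ii), Proposition 3 steers one of them exactly into $\mathcal M$. Apply the same result to the target state with its velocities negated, and reverse time. This steers a point of $\mathcal M$ to the target, and proves (i) and (ii).

In part (iii), one of these reachable states lies in the basin that Proposition 4 provides around a translate $\tilde z$ of $\bar z$. So $z$ can be steered arbitrarily close to the fixed state $\tilde z$. By (ii), an admissible input steers $\tilde z$ to the given hover. Continuous dependence completes the proof. ∎

## Appendix F: Proof for Proposition 6

### F.1 Smooth Plans

Taking forward orbits of small neighborhoods of $\Gamma$ under $k$, we obtain open sets $\Gamma\subset N\subset B$ with the following properties. Both are forward invariant and attracted to $\Gamma$ under $k$. The closure of $N$ is a compact subset of $B$. The trajectories of $k$ in $B$ are feasible.

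Then $\mathcal D$ is the set of points that can be steered feasibly into $B$. It is open by continuous dependence, and it contains every feasible trajectory that ends in $B$. Fix a smooth $\chi:Y\to[0,1]$ that equals $1$ on $N$ and has compact support in $B$.

A *plan* is a smooth map $v:[0,t_1]\times Y\to\mathcal U$, with $t_1>0$, such that $v(s,\xi)=k(\xi)$ for $\xi\in N$. We claim that every $\xi_0\in\mathcal D$ has a plan whose trajectory from $\xi_0$ is feasible and ends in $N$.

If $\xi_0\in B$, use $k$. Otherwise, take a feasible input $v_0$ that steers $\xi_0$ into $B$. Shortly after the trajectory first meets $B$, there is a time $s_1$ at which it is in $B$ and has not yet met $\operatorname{supp}\chi$. Use $\chi k+(1-\chi)v_0(s)$ for $s<s_1$, and $k$ afterward. The resulting trajectory $\xi(s)$ is feasible and enters $N$.

Now average this law over the times in $[s,s+\epsilon]$ with a smooth nonnegative kernel. The result is a plan, and its trajectory converges uniformly to $\xi(s)$ as $\epsilon\to0$. At points near $\xi(s)$, all the values being averaged satisfy $\tau_j\ge c$ for a fixed $c>0$. Since $\tau_j$ is affine in $v$, their average does too. This proves the claim. By continuous dependence, the same plan works on a neighborhood of $\xi_0$.

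### F.2 Averaging the Plans

Give $\mathcal D$ a complete Riemannian metric and its volume. Choose countably many plans $v_l$, of durations $t_l$, and smooth compactly supported functions $\sigma_l\ge0$. We require that the sets $\{\sigma_l>0\}$ cover $\mathcal D$, and that $v_l$ steers $\operatorname{supp}\sigma_l$ feasibly into $N$.

Let $\mu_l(s,\cdot)$ be the density $\sigma_l$ transported by the flow of $v_l$. It is smooth, has compact support in $\mathcal D$, and satisfies

$$\partial_s\mu_l+\operatorname{div}\big(\mu_lZ(\cdot,v_l)\big)=0.$$

For weights $\epsilon_l>0$, define

$$\mu=\sum_l\epsilon_l\int_0^{t_l}\mu_l\,ds,\qquad \bar k=\frac1\mu\sum_l\epsilon_l\int_0^{t_l}\mu_l\,v_l\,ds,\qquad \bar Z=Z(\cdot,\bar k).$$

Each term is smooth with compact support. So we can choose the weights small enough that these series, and the one in (16) below, converge with all derivatives, and that

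$$\sum_l\epsilon_l\int_0^{t_l}\!\!\int_{\mathcal D}\mu_l\,\big(1+|Z(\cdot,v_l)|\big)<\infty.$$

We have $\mu>0$ on $\mathcal D$, so $\bar k$ is smooth. At each $\xi$, it is an average of inputs in $\mathcal U$ that satisfy $\tau_j(\xi,\cdot)>0$. It therefore has both of these properties. It equals $k$ on $N$, because every plan does.

Since $Z$ is affine in $v$, we have $\mu\bar Z=\sum_l\epsilon_l\int\mu_lZ(\cdot,v_l)\,ds$. So $\mu$ and $\mu|\bar Z|$ are integrable, and

$$\operatorname{div}(\mu\bar Z)=\sum_l\epsilon_l\big(\sigma_l-\mu_l(t_l,\cdot)\big)>0\quad\text{on }\mathcal D\setminus N. \tag{16}$$

### F.3 Convergence Almost Everywhere

Let $\Phi_s$ be the flow of $\bar Z$ in $\mathcal D$, and let $s^+(\xi)$ be the forward lifetime of the solution from $\xi$. Every solution that meets $N$ stays in $N$ and converges to $\Gamma$. Let $E$ be the relatively closed set of points whose solutions never meet $N$. By (16) and Liouville's formula,

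$$\mu(\Phi_s\xi)\,|\det D\Phi_s(\xi)|>\mu(\xi)\qquad\text{for }\xi\in E,\ 0<s<s^+(\xi). \tag{17}$$

For each $s_1>0$, a change of variables gives

$$\int_E\mu(\xi)\int_0^{\min(s_1,s^+(\xi))}|\bar Z(\Phi_s\xi)|\,ds\,d\xi\ \le\ s_1\int_{\mathcal D}\mu|\bar Z|\ <\ \infty.$$

So almost every solution in $E$ has finite length on bounded time intervals. As the metric is complete, such a solution has $s^+=\infty$.

Let $E'=\{\xi\in E:s^+(\xi)=\infty\}$, so that $\Phi_1(E')\subset E'$. If $E'$ had positive measure, (17) would give

$$\int_{E'}\mu\ \ge\ \int_{\Phi_1(E')}\mu\ >\ \int_{E'}\mu.$$

This is impossible, because $\mu$ is integrable. Hence $E$ is a null set. ∎

## Appendix G: Proof for Proposition 7

The necessity statements follow from Proposition 1(i) and (ii).

For sufficiency in class I, take $Y=\mathcal X$ and $\Gamma=\{z^*\}$. Let $k$ be a stabilizing linear feedback, which exists by Proposition 2, cut off so that its values lie in $\mathcal U$.

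In classes II and III, take $Y=\mathcal X\times(\mathbb R/T\mathbb Z)$, with the second coordinate moving at unit speed. Take $\Gamma=\{z^*\}\times(\mathbb R/T\mathbb Z)$, and let $k$ be the feedback of Proposition 4.

The existence of the hover implies (7). With $O=Y$ and $m=0$, Proposition 5 therefore gives $\mathcal D=Y$. Proposition 6 now gives the feedback required in (i) and (ii). For (iii), apply Proposition 6 with the given set of allowed states, and with the link tensions as the functions $\tau_j$.

It remains to check the periodic case at every initial time. If the exceptional set had positive measure in one time slice, then its forward images under the flow would fill a set of positive measure in $Y$. These images are exceptional too, which contradicts Proposition 6. ∎
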